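# A Polynomial-Time Tensor Method for Smoothed Latent Class Models with an Asymptotically Minimal Number of Items

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent class model for $J$ items with $q$ response categories can have at most about $q^J$ identifiable classes. Known polynomial-time tensor methods stop near $q^{J/2}$ classes, and the tensor-EM method for binary responses stops at $J/3$. We close the gap in the exponent for smoothed models. The item parameters are assumed to be independent random vectors with unknown, class-specific and item-specific distributions whose densities are bounded by a constant. For fixed $q$, $\varepsilon>0$ and $a\ge1$, suppose that there are at most $L$ classes, each of proportion at least $L^{-a}$, and that $J\ge(1+\varepsilon)\log_qL$. We give an estimator that uses $L^{O(1)}\log J$ subjects and polynomial time. With probability tending to one as $L\to\infty$, it finds the number of classes and recovers every parameter to accuracy $L^{-a}$. No estimator has this guarantee with $a\ge3$ and $2\le J\le\log_qL$. The exponent of the polynomial depends on the fixed constants and is large, so the result concerns what is computable in principle.

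## 1 Introduction

Latent class models (LCMs; Goodman, 1974) explain the dependence among categorical responses by an unobserved class, within which the items are independent. Their likelihood is not concave, so fitting them is a computational problem as well as a statistical one. Zeng, Gu and Xu (2023) addressed this problem by starting the EM algorithm from the tensor estimator of Anandkumar et al. (2014). They pointed out that their rank condition allows at most $J/3$ classes with $J$ binary items. Yet the identifiability theorem that they invoke for their randomly generated item parameters (Allman, Matias and Rhodes, 2009) allows exponentially many. This discrepancy raises two questions.

The first question is how many items are needed to estimate $L$ classes from polynomially many subjects. With $q$ categories per item there are $q^J$ response patterns, so about $\log_qL$ items are necessary. Allman et al. (2009) deduced from Kruskal's (1977) theorem that $2\lceil\log_qL\rceil+1$ items give generic identifiability. Algebraic geometry removes the factor two (Bocci and Chiantini, 2013; Bocci, Chiantini and Ottaviani, 2014). Those results assume that the response distribution is known exactly, and they give no sample size.

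The second question is how many items a polynomial-time estimator needs. One can merge the items into three groups and apply simultaneous diagonalization (Leurgans, Ross and Abel, 1993). Two of the groups must then have at least $L$ response patterns each, which forces $L\le q^{J/2}$. This square-root barrier also appears in the smoothed analyses of Bhaskara et al. (2014) and Anari et al. (2018). To our knowledge, no polynomial-time method was known for $J\le(2-\varepsilon)\log_qL$, even with identically distributed item parameters.

We show that the answer to both questions is $(1+o(1))\log_qL$ for smoothed models. Precisely, $(1+\varepsilon)\log_qL$ items suffice for every fixed $\varepsilon>0$. We assume that $q$ is fixed, that the class proportions and the target accuracy are inverse polynomial in $L$, and that the item parameters are independent with bounded densities. The last assumption covers an arbitrary LCM whose item parameters receive independent uniform perturbations of any fixed size.

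The method has three parts. A convex program first finds a subspace of nearly minimal dimension that almost contains every class. Removing a few directions from that subspace then forces the classes to be nearly orthogonal. Finally, a semidefinite program separates them.

Section 2 describes the model and Section 3 the estimator. Section 4 states the results and compares them with earlier work, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 Latent Class Models with Categorical Responses

Let $\Delta=\{t\in[0,1]^{q-1}:\sum_ct_c\le1\}$. There are $L_0$ classes, where $L_0$ is unknown and at most a given number $L$. Subject $i$ belongs to class $z_i=\ell$ with probability $p_\ell$. Given $z_i=\ell$, the responses to the $J$ items are independent.

We code the response to item $j$ as a vertex $R_{i,j}$ of $\Delta$, so that $\mathbb E[R_{i,j}\mid z_i=\ell]=\theta_{j,\ell}\in\Delta$ is the vector of category probabilities. For binary items, $\theta_{j,\ell}$ is the probability of a positive response. Given the parameters, the $N$ subjects are independent.

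## 3 Estimation Procedures

### 3.1 Preliminaries about Tensors

For $t\in\Delta$, put $f(t)=(1,t)\in\mathbb R^q$. For a set $S$ of items and $\theta\in\Delta^S$, put
$$\mathbb H_S=(\mathbb R^q)^{\otimes S},\qquad f(\theta)=\bigotimes_{j\in S}f(\theta_j),\qquad u(\theta)=f(\theta)/\|f(\theta)\|.$$
We write $\theta_\ell^S$, $f_\ell^S$ and $u_\ell^S$ for these objects in class $\ell$. Local independence gives, for $j\notin S$ and each category $c$,
$$\mathbb E f(R_{i,S})=\sum_\ell p_\ell f_\ell^S,\qquad \mathbb E\,[R_{i,j,c}\,f(R_{i,S})]=\sum_\ell p_\ell\theta_{j,\ell,c}f_\ell^S. \tag{1}$$
The estimator uses the data only through empirical versions of (1).

The orthogonal projection onto a subspace $W$ is $P_W$, and $P_W^\perp=I-P_W$. An operator on some tensor factors acts as the identity on the others. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for operators, while $\|\cdot\|_F$ and $\|\cdot\|_*$ are the Frobenius and nuclear norms. The partial trace over $\mathbb H_B$ is $\operatorname{tr}_B$.

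**Local subspaces.** Split the $j$th factor of $\mathbb H_S$ into the line through $f(\theta_j)$ and its orthogonal complement. Let $W(\theta,d)$ be the sum of the products that use the complement in at most $d$ factors. We use two degrees $d\le d^+$, both small multiples of $\log L$. Write $W^+(\theta)=W(\theta,d^+)$. A *grid point* is a $g\in\Delta^S$ whose coordinates are multiples of a constant $\eta$, and we write $W_g=W(g,d)$.

**Blocks of items.** We may assume $\varepsilon\le1$. Put $n=\log_qL$ and $k=\lfloor\varepsilon n/4\rfloor$. Choose the following disjoint sets of items:

- a *core* of $\lceil n\rceil+k$ items;
- two blocks $B$ and $C$ of $k$ items each;
- two blocks $D$ and $D'$ of constant size $k_0$;
- a constant number of *probe items*, each of which is used only once in Section 3.2.

For large $L$, this takes at most $(1+\varepsilon)n$ items. Fix a family $\mathcal A$ of boundedly many subsets of the core, each of size $\lceil n\rceil$, such that every core item is omitted by some $A\in\mathcal A$.

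The procedure uses a small constant $\delta$, a radius $\rho$ of order $\sqrt n$, and thresholds $\sigma,\sigma'$ of size $L^{-O(1)}$. It also uses a precision $\nu=L^{-K}$, which determines $d$ and $\eta$. These quantities are specified in Appendix 1. Sections 3.2–3.4 are carried out for each $A\in\mathcal A$.

### 3.2 Enclosing the Classes in a Small Subspace

For a probe item $j$, estimate the second tensor in (1) with $S=A\cup B$ and $c=1$. Round it to the nearest point of a cubic lattice with spacing $\nu/L$ and a fresh uniformly random shift. Call the result a *snapshot*.

Start with $V=\{0\}\subset\mathbb H_{A\cup B}$ and $\tau=L$. Put $\lambda=L^{-6\delta}$. While $\tau\ge L^3\nu$, perform the following round.

1. Let $\mathcal E$ list an orthonormal basis of $P_V^\perp W_g$ for every grid point $g\in\Delta^{A\cup B}$, together with an orthonormal basis of $\mathbb H_{A\cup B}$. Define
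$$\phi(\zeta)=\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\cosh\big(\langle e,\zeta\rangle/\lambda\big)-1.$$
2. Take snapshots from $\lceil2/\delta\rceil$ new probe items. For each, let $y$ be $\tau^{-1}P_V^\perp$ times the snapshot, and compute
$$\zeta(y)=\arg\max_\zeta\Big\{\langle y,\zeta\rangle-\tfrac12\|\zeta\|^2-\phi(\zeta)\Big\},\qquad H(y)=\nabla^2\phi(\zeta(y)). \tag{2}$$
3. Add to $V$ all eigenvectors of these Hessians with eigenvalue at least one. Replace $\tau$ by $\tau L^{-\delta}$.

### 3.3 Balancing the Subspace

Put $s=L^{15\delta}$ and start with $X=\{0\}\subset\mathbb H_A$. Let $M=P_X^\perp$. Let $V'$ be spanned by the left singular vectors of $(M\otimes I)P_V$ with singular value at least $\nu$.

If $\operatorname{tr}_BP_{V'}$ has an eigenvalue larger than $s$, add a corresponding eigenvector to $X$ and recompute $M$ and $V'$. Otherwise stop.

### 3.4 Separating the Classes

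Let $S=A\cup B\cup C\cup D\cup D'$. Take either $\omega_\ell=1$ for all $\ell$, or $\omega_\ell=1+\theta_{j,\ell,c}$ for a fixed $j\notin S$ and category $c$. By (1), we have an estimate $\widehat T$ of $\sum_\ell T_\ell$, where
$$T_\ell=\omega_\ell\,p_\ell\,Mf_\ell^S.$$
Regard these tensors as matrices with columns indexed by $\mathbb H_{D'}$.

For a grid point $g=(g_A,g_B,g_C)$, put $G_g=(MW_{g_A})\otimes W_{g_B}\otimes W_{g_C}$. Solve
$$\min\ \sum_g\Big(\|Y_g\|_*+L^2\|P_{V'}^\perp Y_g\|_F\Big)\quad\text{subject to}\quad Y_g\in G_g\otimes\mathbb H_{D\cup D'},\quad\Big\|\sum_gY_g-\widehat T\Big\|_F\le L^2\nu. \tag{3}$$

Call a grid point $b\in\Delta^B$ *heavy* if $\sum_{\|g_B-b\|\le2\rho}\|Y_g\|_*\ge\sigma'$. Choose a maximal set of heavy points with mutual distances greater than $6\rho$. For each chosen $b$, compute $Y[b]=\sum_{\|g_B-b\|\le4\rho}Y_g$. *Report* the pair $(b,Y[b])$ if $\|Y[b]\|_F\ge\sigma'$.

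### 3.5 Recovering the Parameters and the Number of Classes

A *pass* runs Sections 3.2–3.4 for every $A\in\mathcal A$, and solves (3) for every choice of $\omega$. Reports from different programs are matched when their points $b$ are within distance $6\rho$. A *candidate* is a class reported by every program.

The reports estimate the tensors $T_\ell$, from which the parameters are read off as follows.

- For $j\in B\cup C\cup D\cup D'$, slice $c$ of $T_\ell$ along item $j$ is $\theta_{j,\ell,c}$ times slice $0$. We take the ratio of their norms.
- Every other item $j$ lies outside some $A$. The ratio of $\|T_\ell\|_F$ for $\omega_\ell=1+\theta_{j,\ell,c}$ and for $\omega_\ell=1$ is $1+\theta_{j,\ell,c}$.
- For $\omega_\ell=1$, we have $p_\ell=\|T_\ell\|_F/\|Mf_\ell^S\|$.

Project the estimated item parameters onto $\Delta$, and draw $\xi$ uniformly from $[1,2]$. *Accept* a candidate if $\|M_Af(\widehat\theta_\ell^A)\|\ge\xi\sigma$ for all $A\in\mathcal A$, where $M_A$ is the projection found for $A$. Subtract the accepted classes from the estimates of (1).

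The estimator performs $\lfloor2/\delta\rfloor+1$ passes with decreasing values of $K$ and returns all accepted classes.

## 4 Recovery with an Asymptotically Minimal Number of Items

We make two assumptions on the true parameters.

**Assumption 1.** The vectors $\theta_{j,\ell}$ are independent, and each has a Lebesgue density on $\Delta$ bounded by $\kappa\ge1$.

**Assumption 2.** The proportions are nonrandom, and $p_\ell\ge L^{-a}$ for all $\ell\le L_0$.

The distributions in Assumption 1 are unknown and may differ for every pair $(j,\ell)$. Their centers can be chosen adversarially. For example, the centers may be ordered, have low rank, or coincide.

Running time is counted in real arithmetic operations, with singular value decompositions treated as polynomial-time operations. The convex programs (2) and (3) need only be solved to inverse polynomial accuracy.

**Theorem 1.** *Fix $q\ge2$, $\varepsilon>0$, $\kappa\ge1$ and $a\ge1$. There is a constant $C_0=C_0(q,\varepsilon,\kappa,a)$ with the following property. Suppose that Assumptions 1 and 2 hold, that $L\ge\max(L_0,C_0)$, and that*
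$$J\ge(1+\varepsilon)\log_qL,\qquad N\ge L^{C_0}\log J.$$
*Then the estimator of Section 3 runs in time $NJL^{C_0}$. With probability at least $1-1/L$, it returns exactly $L_0$ classes, and after relabeling*
$$\max_\ell|\widehat p_\ell-p_\ell|\le L^{-a},\qquad\max_{j,\ell}\|\widehat\theta_{j,\ell}-\theta_{j,\ell}\|\le L^{-a}.$$

The probability is over the item parameters, the sample and the randomization of the estimator. The next theorem shows that the leading constant in the number of items cannot be reduced.

**Theorem 2.** *Let $2\le J<1+\log_qL$, $L_0=L$ and $p_\ell=1/L$. Let the $\theta_{j,\ell}$ be independent and uniform on $[0,1/q]^{q-1}$. For large $L$ and any $N$, no estimator recovers all item parameters to accuracy $L^{-3}$, up to relabeling, with probability greater than $(2q+2)/L$.*

Parameter recovery also controls the assignment of subjects to classes.

**Corollary 1.** *On the event in Theorem 1, the plug-in posterior mode misclassifies a new subject with probability at most the Bayes error plus $(L+2qJ)L^{-a}$.*

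The Bayes error itself can be large in this regime. Take binary items, uniform item parameters on $[0,1]$, and $L$ equally likely classes. The responses carry at most $J(1-1/(2\ln2))<0.28J$ bits about the class. By Fano's inequality, every rule misclassifies most subjects when $J$ is close to $\log_2L$. Theorem 1 recovers all classes nevertheless. It therefore cannot be obtained from clustering consistency, which is the route taken by Zeng et al. (2023) and by the spectral method of Lyu and Gu (2025).

The closest earlier algorithms are those of Bhaskara et al. (2014) and Anari et al. (2018). They allow inverse polynomial perturbations, which we do not, but their rank is at most the square root of the number of tensor entries. Sivan (2026) gives a polynomial-time decomposition under Kruskal's condition and its Lovitz–Petrov generalization. Kothari, Moitra and Wein (2024) gain a constant factor in rank for generic third-order tensors. Without smoothing, Gordon et al. (2024) use a number of separated items linear in $L$, and time and samples exponential in $L$.

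For tensors of fixed order and growing dimension, there is evidence that the square-root threshold is a true computational barrier (Wein, 2023). Jha, Mazzali and Xu (2026) study how to pass it in subexponential time. Theorem 1 concerns fixed dimension and growing order, which is the situation in latent class analysis. There is no conflict, since $C_0$ depends on $q$.

Several ideas in the proof are borrowed. Step 3 uses a derivative like the one in degrees-of-freedom calculations for the lasso (Zou, Hastie and Tibshirani, 2007). The potential in Step 4 is in the spirit of operator scaling (Gurvits, 2004). Step 5 was suggested by quantum teleportation (Bennett et al., 1993) and by Petridis's (2012) proof of Plünnecke's inequality. Step 7 adapts dual certificates with random signs (Candès and Plan, 2009), and convex programs over rank-one tensors appear in Tang and Shah (2015). The randomized rounding follows Impagliazzo et al. (2022).

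## 5 Discussion

For smoothed LCMs, polynomial-time estimation and identifiability require the same number of items to first order. The factor two in the Kruskal-type bound is a limitation of the methods that attain it.

The result has three main limitations. First, $C_0$ is very large, so the estimator is not a practical replacement for tensor-EM, and we report no simulations. Second, $q$, $\varepsilon$, $\kappa$ and $a$ are fixed. We do not treat vanishing perturbations, or the exact counting bound $q^J/(J(q-1)+1)$. Third, Assumption 1 excludes exact equalities among item parameters, such as those imposed by a Q-matrix. The optimal sample size, and the behavior of EM started from our estimate, remain open.

## References

Allman, E. S., Matias, C. and Rhodes, J. A. (2009). Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37.

Anandkumar, A., Ge, R., Hsu, D., Kakade, S. M. and Telgarsky, M. (2014). Tensor decompositions for learning latent variable models. *JMLR* 15.

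Anari, N., Daskalakis, C., Maass, W., Papadimitriou, C., Saberi, A. and Vempala, S. (2018). Smoothed analysis of discrete tensor decomposition and assemblies of neurons. *NeurIPS*.

Bennett, C. H. et al. (1993). Teleporting an unknown quantum state via dual classical and Einstein–Podolsky–Rosen channels. *Phys. Rev. Lett.* 70.

Bhaskara, A., Charikar, M., Moitra, A. and Vijayaraghavan, A. (2014). Smoothed analysis of tensor decompositions. *STOC*.

Bocci, C. and Chiantini, L. (2013). On the identifiability of binary Segre products. *J. Algebraic Geom.* 22.

Bocci, C., Chiantini, L. and Ottaviani, G. (2014). Refined methods for the identifiability of tensors. *Ann. Mat. Pura Appl.* 193.

Candès, E. J. and Plan, Y. (2009). Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.* 37.

Goodman, L. A. (1974). Exploratory latent structure analysis using both identifiable and unidentifiable models. *Biometrika* 61.

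Gordon, S. L., Jahn, E., Mazaheri, B., Rabani, Y. and Schulman, L. J. (2024). Identification of mixtures of discrete product distributions in near-optimal sample and time complexity. *COLT*; arXiv:2309.13993.

Gurvits, L. (2004). Classical complexity and quantum entanglement. *J. Comput. System Sci.* 69.

Impagliazzo, R., Lei, R., Pitassi, T. and Sorrell, J. (2022). Reproducibility in learning. *STOC*.

Jha, A. V., Mazzali, D. and Xu, J. (2026). Tensor decomposition beyond the spectral threshold. arXiv:2612.07768.

Kothari, P. K., Moitra, A. and Wein, A. S. (2024). Overcomplete tensor decomposition via Koszul–Young flattenings. arXiv preprint.

Kruskal, J. B. (1977). Three-way arrays: rank and uniqueness of trilinear decompositions. *Linear Algebra Appl.* 18.

Leurgans, S. E., Ross, R. T. and Abel, R. B. (1993). A decomposition for three-way arrays. *SIAM J. Matrix Anal. Appl.* 14.

Lyu, Z. and Gu, Y. (2025). Spectral clustering with likelihood refinement for high-dimensional latent class recovery. arXiv:2506.07167.

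Petridis, G. (2012). New proofs of Plünnecke-type estimates for product sets in groups. *Combinatorica* 32.

Sivan, S. (2026). Polynomial-time tensor decomposition under the Kruskal condition and the Lovitz–Petrov generalization. arXiv:2609.13693.

Tang, G. and Shah, P. (2015). Guaranteed tensor decomposition: a moment approach. *ICML*.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.

Wein, A. S. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. *STOC*.

Zeng, Z., Gu, Y. and Xu, G. (2023). A tensor-EM method for large-scale latent class analysis with binary responses. *Psychometrika* 88; arXiv:2103.16036.

Zou, H., Hastie, T. and Tibshirani, R. (2007). On the "degrees of freedom" of the lasso. *Ann. Statist.* 35.

## Appendix 1: Proof of Theorem 1

**Outline.** The proof has eight steps.

- Steps 1 and 2 establish properties of the random parameters and of the local subspaces.
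- Step 3 shows that $V$ is small and almost contains every class.
- Step 4 shows that balancing removes few directions.
- Steps 5 and 6 place the classes in nearly orthogonal subspaces.
- Step 7 constructs a dual certificate for (3).
- Step 8 shows that boundedly many passes recover all classes.

Throughout, $L$ is sufficiently large. Every tensor involves at most $2n$ items, so $\dim\mathbb H_S\le L^2$ and $1\le\|f(\theta)\|\le L$, and there are $L^{O(1)}$ grid points. A quantity is *negligible* if it is at most $L^c\nu$, where $c$ depends on $(q,\varepsilon,\kappa,a)$ but **not on $K$**.

### Step 1. The random parameters

**Lemma 1.** *There are constants $K_0,\beta>0$ such that, with $\rho=\sqrt{\beta n}/10$, the following hold with probability at least $1-L^{-2}$.*

1. *For each $A\in\mathcal A$, the matrix with columns $f_\ell^A$, $\ell\le L_0$, has least singular value at least $L^{-K_0}$.*
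2. *$\|\theta_\ell^B-\theta_{\ell'}^B\|>20\rho$ for all $\ell\ne\ell'$.*

*Moreover, $\|\mathbb E\,u(\theta_{j,\ell})u(\theta_{j,\ell})^\top\|\le1-c_0$, where $c_0=(512q\kappa^4)^{-1}$.*

*Proof.* We first show that, for $0\ne v=(v_0,\dots,v_{q-1})$ and $t=\theta_{j,\ell}$,
$$\mathbb E|\langle v,f(t)\rangle|^{-1/2}\le4\kappa\|v\|_\infty^{-1/2}. \tag{4}$$
If $|v_c|\ge\|v\|_\infty/2$ for some $c\ge1$, integrate over $t_c$ and use $\int_0^1|x-x_0|^{-1/2}dx\le2\sqrt2$. Otherwise $|\langle v,f(t)\rangle|\ge\|v\|_\infty/2$ on $\Delta$. This proves (4).

Apply (4) to one item at a time, each time retaining the slice that contains the largest coefficient. For a unit vector $v\in\mathbb H_A$, this gives
$$\mathbb E|\langle v,f_\ell^A\rangle|^{-1/2}\le(4\kappa)^{|A|}\|v\|_\infty^{-1/2}\le(4\kappa)^{|A|}L^{1/2}=L^{O(1)}.$$
Since $\dim\mathbb H_A\ge L$, we can choose $v$ orthogonal to the other columns and independent of $f_\ell^A$. By Markov's inequality, with probability $1-L^{-4}$ the column $f_\ell^A$ has distance at least $L^{1-K_0}$ from the span of the others, for a suitable $K_0$. The least singular value is at least $L^{-1/2}$ times the smallest such distance. A union bound proves part 1.

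If $\|\theta_\ell^B-\theta_{\ell'}^B\|^2\le4\beta n$, then on at least $k/2$ items the first coordinates differ by at most $\sqrt{8\beta n/k}$. For small $\beta$, this has probability at most $2^k(2\kappa\sqrt{8\beta n/k})^{k/2}\le L^{-5}$. This proves part 2.

Finally, for orthogonal unit vectors $v,v'\in\mathbb R^q$, we have $1-\langle v,u(t)\rangle^2\ge\langle v',f(t)\rangle^2/2$. Jensen's inequality and (4) give $\mathbb E\langle v',f(t)\rangle^2\ge(256q\kappa^4)^{-1}$. ∎

From now on we condition on parameters of the core and of $B$ that satisfy parts 1 and 2. Put
$$\sigma=L^{-K_0-2},\qquad\sigma'=L^{-a}\sigma/2,$$
and choose $k_0$ with $(1-c_0)^{k_0}\le1/4$.

### Step 2. The local subspaces

**Lemma 2.** *There are constants $\gamma,\alpha_0\in(0,1)$ such that the following hold for $d^+=\lfloor\alpha n\rfloor$, with any fixed $\alpha\in(0,\alpha_0]$.*

1. *If $\theta,\theta'\in\Delta^B$ and $\|\theta-\theta'\|\ge10\rho$, then $\|P_{W^+(\theta)}P_{W^+(\theta')}\|\le L^{-\gamma}$.*
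2. *$\|\mathbb EP_{W^+(\theta_\ell^C)}\|\le L^{-\gamma}$.*

*For every fixed $K$, there are a radius $r\le\rho$, a degree $d\le d^+$ and a constant $\eta>0$ such that, for $|S|\le2n$ and $\theta\in\Delta^S$:*

3. *Some grid point $g$ satisfies $\|g-\theta\|\le r$ and $\|P_{W_g}^\perp u(\theta)\|\le\nu$.*
4. *If $\|g-\theta\|\le r$, then $\|P_{W^+(\theta)}^\perp P_{W_g}\|\le\nu$. If $\|g-\theta\|>r$, then $\|P_{W_g}u(\theta)\|\le1/2$.*

*Proof.* Define
$$\mathcal N_\theta(z)=\bigotimes_j\big[zI+(1-z)u(\theta_j)u(\theta_j)^\top\big].$$
It has eigenvalue $z^i$ on products that use $i$ complements. Hence $P_{W(\theta,d)}\preceq z^{-d}\mathcal N_\theta(z)$ for $0<z\le1$, and $P_{W(\theta,d)}^\perp\preceq z^{-d}\mathcal N_\theta(z)$ for $z\ge1$.

Let $\varphi_j$ be the angle between $f(\theta_j)$ and $f(\theta_j')$. Then $\|\theta_j-\theta_j'\|/2\le\sin\varphi_j\le\|\theta_j-\theta_j'\|$, and
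$$\operatorname{tr}\big[\mathcal N_\theta(z)\mathcal N_{\theta'}(z')\big]=\prod_j\big[1+(q-1)zz'-(1-z)(1-z')\sin^2\varphi_j\big].$$
Projections satisfy $\|PP'\|^2\le\operatorname{tr}PP'$. Use the parameter pairs $(z,z)$ with $z\le1/2$, then $(Z,1/Z)$ with $Z\ge1$, and then $(1/2,0)$. With $x=\|\theta-\theta'\|^2$, we obtain
$$\|P_{W^+(\theta)}P_{W^+(\theta')}\|^2\le z^{-2d^+}e^{qz^2|S|-x/16}, \tag{5}$$
$$\|P_{W(\theta,d_1)}^\perp P_{W(\theta',d_2)}\|^2\le Z^{d_2-d_1}L^2e^{Zx/2}, \tag{6}$$
$$\|P_{W(\theta,d)}u(\theta')\|^2\le2^de^{-x/8}. \tag{7}$$

For part 1, take $z^2=\min(1/4,\beta/(32q))$ in (5) and make $\alpha_0$ small. For part 2, independence and Lemma 1 give the bound $2^{d^+}(1-c_0/2)^k$.

For part 4, choose a constant $Z$ with $Z^{d^+/2}\ge L^{2K+3}$. Put $r^2=\min(n/Z,\rho^2)$ and $d=\lfloor\min(r^2/16,d^+/2)\rfloor$. The two claims follow from (6) and (7).

For part 3, choose a constant $Z'$ with $(Z')^d\ge L^{2K+3}$. Choose $\eta$ so that every $\theta$ is within squared distance $\min(n/Z',r^2)$ of the grid. Apply (6) with $d_1=d$ and $d_2=0$. ∎

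Now fix
$$h=\lceil1/(2\gamma)\rceil,\qquad\delta=\frac{\gamma}{100(h+1)}.$$
Since $\dim W^+(\theta)\le\sum_{i\le d^+}\binom{|S|}{i}q^i$, we can fix $\alpha\le\alpha_0$ so that all local subspaces have dimension at most $L^\delta$. None of these constants depends on $K$.

In Steps 3–7, fix $A$ and $K$, and let $\mathcal S$ be the set of classes still to be found. Put $m=\max(|\mathcal S|,1)$. We make three provisional assumptions, which Step 8 will justify:

- $\mathcal S$ depends only on the parameters of the core, of $B$ and of earlier probe items, and on earlier randomization.
- Snapshots are obtained by rounding the exact tensors $\sum_{\ell\in\mathcal S}p_\ell\theta_{j,\ell,1}f_\ell^{A\cup B}$.
- $\|\widehat T-\sum_{\ell\in\mathcal S}T_\ell\|_F\le\nu$.

Because the lattice shifts are uniform, the rounding errors are independent of one another, of the parameters and of the past. Each has norm at most $\nu$.

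### Step 3. The enclosing subspace

**Lemma 3.** *With probability $1-O(L^{-3})$, we have $\dim V\le mL^{13\delta}$ and $\|P_V^\perp p_\ell f_\ell^{A\cup B}\|\le L^3\nu$ for all $\ell\in\mathcal S$.*

*Proof.* We show inductively that $x_\ell=\tau^{-1}P_V^\perp p_\ell f_\ell^{A\cup B}$ has norm at most one. This is true initially. Consider a round in which it holds, and condition on the past.

By Lemma 2(3) and $\tau\ge L^3\nu$, the vector $x_\ell$ is within $L^{-2}$ of some $P_V^\perp W_g$. Expand the main part in the basis of that space and the remainder in the ambient basis. This writes $x_\ell$ as a combination of $\mathcal E$ with absolute coefficient sum at most $2L^{\delta/2}$. The vector $y$ equals $\sum_\ell\theta_{j,\ell,1}x_\ell$ plus an error of norm at most $L^{-3}$. Its coefficient sum is therefore at most $3mL^{\delta/2}$, for all values of the probe parameters.

Let $\mu=\max_{e\in\mathcal E}|\langle e,\zeta(y)\rangle|$. The maximum in (2) is nonnegative, so
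$$\frac{e^{\mu/\lambda}}{2|\mathcal E|}-1\le\phi(\zeta(y))\le\langle y,\zeta(y)\rangle\le3mL^{\delta/2}\mu.$$
Since $|\mathcal E|=L^{O(1)}$, it follows that $\mu=O(\lambda\log L)$. Consequently,
$$\operatorname{tr}H(y)=\frac{1+\phi(\zeta(y))}{\lambda^2}\le2mL^{12\delta}. \tag{8}$$

Fix $\ell$, and condition on the rounding error and on the probe parameters of the other classes. Then $y=y_0+tx_\ell$, where $t\in[0,1]$ has density at most $\kappa$. Differentiating the optimality condition $y=\zeta+\nabla\phi(\zeta)$ gives
$$\frac{d}{dt}\langle x_\ell,\zeta(y)\rangle=x_\ell^\top(I+H(y))^{-1}x_\ell\ge0.$$
The function being differentiated has absolute value $O(L^{\delta/2}\lambda\log L)$. Integrating over $t$,
$$\mathbb E\,x_\ell^\top(I+H(y))^{-1}x_\ell=O(\kappa L^{\delta/2}\lambda\log L)\le L^{-5\delta}.$$

The squared distance from $x_\ell$ to the span of the added eigenvectors is at most twice this quadratic form. By Markov's inequality, the distance exceeds $L^{-\delta}$ with probability at most $L^{-2\delta}$. The $\lceil2/\delta\rceil$ snapshots are conditionally independent, so all of them fail with probability at most $L^{-4}$. A union bound over $\ell$ completes the induction.

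The number of rounds is bounded, so (8) gives the dimension bound. ∎

An error of norm at most $\lambda$ in $\zeta(y)$ changes $H(y)$ by at most a constant factor in the semidefinite order. The argument is therefore unaffected by solving (2) to that accuracy.

### Step 4. Balancing

**Lemma 4.** *On the event of Lemma 3, balancing stops with $\operatorname{tr}_BP_{V'}\preceq sI$ and $\dim X\le mL^{-\delta}$. For each $\ell\in\mathcal S$, the norm $\|P_{V'}^\perp Mp_\ell f_\ell^{A\cup B}\|$ is negligible. At most $\dim X$ classes satisfy $\|Mf_\ell^A\|<2\sigma$.*

*Proof.* Let $Z$ be the restriction of $M\otimes I$ to $V$. The potential $\log\det(I+Z^\top Z/\nu^2)$ is nonnegative, and initially it is $O(\dim V\log L)$.

A selected unit eigenvector $e$ is orthogonal to $X$. Adding it to $X$ subtracts $Z^\top(ee^\top\otimes I)Z$ from $Z^\top Z$. By concavity, the potential decreases by at least
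$$\operatorname{tr}\big[(ee^\top\otimes I)Z(\nu^2I+Z^\top Z)^{-1}Z^\top\big]\ge\tfrac12\operatorname{tr}\big[(ee^\top\otimes I)P_{V'}\big]>s/2.$$
Thus $\dim X=O(mL^{-2\delta}\log L)\le mL^{-\delta}$.

Next, $\|P_{V'}^\perp Z\|\le\nu$. With Lemma 3, this bounds the stated norm by $L^3\nu+L\nu$.

Finally, suppose that $\dim X+1$ classes satisfy $\|Mf_\ell^A\|<2\sigma$. Some combination of their vectors $f_\ell^A$ with unit coefficient vector has zero projection onto $X$. Its norm is at most $2\sigma\sqrt L<L^{-K_0}$, contradicting Lemma 1. ∎

### Step 5. Balance implies weak interaction between classes

Write $P_\ell=P_{W^+(\theta_\ell^B)}$. Restrict $P_{V'}^\perp$ to $\mathbb H_A\otimes W^+(\theta_\ell^B)$, and let $F_\ell$ be spanned by its right singular vectors with singular value at most $1/L$. Then
$$\|P_{V'}^\perp z\|\le\|z\|/L\quad(z\in F_\ell),\qquad\|P_{F_\ell}^\perp z\|\le L\|P_{V'}^\perp z\|\quad\big(z\in\mathbb H_A\otimes W^+(\theta_\ell^B)\big). \tag{9}$$
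These subspaces are used only in the analysis.

**Lemma 5.** *For every operator $O$ on $\mathbb H_B$, every $\mathcal S'\subset\mathcal S$ and all $z_\ell\in F_\ell$,*
$$\Big\|O\sum_{\ell\in\mathcal S'}z_\ell\Big\|\le L^{\gamma/10}\max_{\ell\in\mathcal S'}\|OP_\ell\|\Big(\sum_{\ell\in\mathcal S'}\|z_\ell\|^2\Big)^{1/2}.$$

*Proof.* Give the operators on $\mathbb H_B$ the Frobenius inner product, and define a linear map by
$$\mathcal C(z\otimes O')=O'P_{V'}z.$$
Summing over the matrix units $E_{ij}$ gives
$$\mathcal C\mathcal C^\top=\sum_{i,j}E_{ij}P_{V'}E_{ij}^\top=(\operatorname{tr}_BP_{V'})\otimes I\preceq sI.$$
Applying $\mathcal C$ repeatedly, we see that the map
$$\mathcal C_{h+1}(z\otimes O_1\otimes\cdots\otimes O_{h+1})=O_{h+1}P_{V'}\cdots O_1P_{V'}z$$
has norm at most $s^{(h+1)/2}$.

By (9), the contraction $P_\ell P_{V'}$ moves $z_\ell$ by at most $\|z_\ell\|/L$. Therefore
$$\big\|\mathcal C_{h+1}(z_\ell\otimes P_\ell^{\otimes h}\otimes OP_\ell)-Oz_\ell\big\|\le\frac{h+1}{L}\|OP_\ell\|\,\|z_\ell\|. \tag{10}$$

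Let $w\le L^\delta$ be the common rank of the $P_\ell$. For $\ell\ne\ell'$, Lemmas 1 and 2 give
$$(\operatorname{tr}P_\ell P_{\ell'})^h\le w^hL^{-2\gamma h}\le w^h/L.$$
There are at most $L$ classes, and $\|OP_\ell\|_F^2\le w\|OP_\ell\|^2$. Expanding the square therefore yields
$$\Big\|\sum_\ell z_\ell\otimes P_\ell^{\otimes h}\otimes OP_\ell\Big\|^2\le2w^{h+1}\max_\ell\|OP_\ell\|^2\sum_\ell\|z_\ell\|^2.$$
Combining this with (10) proves the inequality with constant
$$\sqrt2(sw)^{(h+1)/2}+(h+1)L^{-1/2}\le2L^{8\delta(h+1)}\le L^{\gamma/10}.\qquad∎$$

### Step 6. Near orthogonality

Put $Z_\ell=F_\ell\otimes W^+(\theta_\ell^C)$. Let $\mathcal G:\bigoplus_{\ell\in\mathcal S}Z_\ell\to\mathbb H_{A\cup B\cup C}$ be the summation map, and let $\Gamma=\mathcal G^\top\mathcal G$.

**Lemma 6.** *With conditional probability at least $1-L^{-3}$, we have $\|\Gamma-I\|\le L^{-\gamma/4}$.*

*Proof.* Condition on the $F_\ell$, which are independent of the parameters of $C$. Let $\mathcal F$ be the summation map on $\bigoplus F_\ell$, and put $E=\mathcal F^\top\mathcal F-I$. Lemma 5 with $O=I$ gives $\|E\|\le L^{\gamma/5}$. With $O=P_\ell$ and $\mathcal S'=\mathcal S\setminus\{\ell\}$, it shows that the $\ell$th block column $E_\ell$ has norm at most $L^{-9\gamma/10}$.

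Put $Q_\ell=P_{W^+(\theta_\ell^C)}$ and $\Pi=\bigoplus_\ell(I\otimes Q_\ell)$. On the range of $\Pi$, we have $\Gamma-I=\Pi(E\otimes I)\Pi$. Hence
$$\|\Gamma-I\|^2\le\|(E\otimes I)\Pi(E\otimes I)\|=\Big\|\sum_\ell E_\ell E_\ell^\top\otimes Q_\ell\Big\|.$$
The summands are independent and positive semidefinite, with norms at most $L^{-9\gamma/5}$ and dimension at most $L^3$. By Lemma 2(2), their expected sum has norm at most $L^{-\gamma}\|E\|^2\le L^{-3\gamma/5}$.

We use the matrix Chernoff inequality (Tropp, 2012). For independent positive semidefinite matrices of dimension $d_0$ and norm at most $b$, whose expected sum has norm at most $\mu$, the sum has norm at least $t\ge e\mu$ with probability at most $d_0(e\mu/t)^{t/b}$. Taking $t=L^{-\gamma/2}$ proves the lemma. ∎

### Step 7. The semidefinite program

**Lemma 7.** *With conditional probability at least $1-L^{-3}$, the following hold simultaneously for all $\omega\in[1,2]^{\mathcal S}$.*

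1. *Each report $(b,Y[b])$ corresponds to a different class $\ell\in\mathcal S$, with $\|b-\theta_\ell^B\|\le3\rho$ and $\|Y[b]-T_\ell\|_F$ negligible.*
2. *Every class in $\mathcal S$ with $\|T_\ell\|_F\ge2\sigma'$ is reported.*

*Proof.* We construct a certificate, check it against each subspace $G_g$, and deduce stability.

*The certificate.* Put $v_\ell=p_\ell Mf_\ell^{A\cup B\cup C}$. By Lemma 4 and (9), the distance from $v_\ell$ to $Z_\ell$ is at most a negligible number $\nu_1$. Put $z_\ell=P_{Z_\ell}v_\ell/\|v_\ell\|$ if $\|v_\ell\|\ge10\nu_1$, and $z_\ell=0$ otherwise. Then
$$\|z_\ell\|\le1,\qquad\langle z_\ell,v_\ell\rangle\ge\|v_\ell\|-10\nu_1.$$

Condition on everything except the parameters of $D$ and $D'$. For a fixed class, write $u=u_\ell^D$ and $u'=u_\ell^{D'}$, with second moment matrices $\Sigma$ and $\Sigma'$. These matrices have norm at most $1/4$, so $\|\mathbb Eu\|$ and $\|\mathbb Eu'\|$ are at most $1/2$. Define
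$$\Psi_\ell=uu'^\top-(I-uu^\top)(I-\Sigma)^{-1}(\mathbb Eu)(\mathbb Eu')^\top(I-\Sigma')^{-1}(I-u'u'^\top).$$
The second term has norm at most $4/9$. Its column and row spaces are orthogonal to $u$ and $u'$, respectively. Thus the $\Psi_\ell$ are independent and satisfy
$$\|\Psi_\ell\|=1,\qquad u^\top\Psi_\ell u'=1,\qquad\mathbb E\Psi_\ell=0.$$

Regard $z_\ell$ as an element of $\bigoplus Z_\ell$, and put
$$\Phi=\sum_{\ell\in\mathcal S}(\mathcal G\Gamma^{-1}z_\ell)\otimes\Psi_\ell.$$
Then $P_{Z_\ell}\Phi=z_\ell\otimes\Psi_\ell$ and $\|\Phi\|_F=O(\sqrt L)\le L/4$. It follows that
$$\Big\langle\Phi,\sum_\ell T_\ell\Big\rangle\ge\sum_\ell\|T_\ell\|_F-\text{(negligible)}. \tag{11}$$

*Near grid points.* Say that $g$ is *near* $\ell$ if $\|g_B-\theta_\ell^B\|\le r$ and $\|g_C-\theta_\ell^C\|\le r$. By Lemma 1, $g$ is near at most one class. If $g$ is near $\ell$, then Lemma 2(4) and (9) give, for $Y\in G_g\otimes\mathbb H_{D\cup D'}$,
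$$\|P_{Z_\ell}^\perp Y\|_F\le L\|P_{V'}^\perp Y\|_F+4L\nu\|Y\|_F. \tag{12}$$
The matrix $z_\ell\otimes\Psi_\ell$ has spectral norm at most one. Hence
$$\langle\Phi,Y\rangle\le(1+L^2\nu)\|Y\|_*+\tfrac14L^2\|P_{V'}^\perp Y\|_F. \tag{13}$$

*Far grid points.* Call $g$ *far* if it is near no class. At most one class $\ell^*\in\mathcal S$ has $\|g_B-\theta_{\ell^*}^B\|\le10\rho$. If there is none, omit the terms involving $\ell^*$ below.

Let $v\in G_g$ be a unit vector. Apply Lemma 5 with $O=P_{W^+(g_B)}$ and $\mathcal S'=\mathcal S\setminus\{\ell^*\}$, tensor with the identity on $\mathbb H_C$, and take adjoints. This gives
$$\Big(\sum_{\ell\ne\ell^*}\|P_{Z_\ell}v\|^2\Big)^{1/2}\le L^{-9\gamma/10}.$$
Together with Lemma 6, it shows that the coefficients
$$c_\ell=\langle v,\mathcal G\Gamma^{-1}z_\ell\rangle-\mathbf1\{\ell=\ell^*\}\langle v,z_\ell\rangle$$
satisfy $\big(\sum_\ell c_\ell^2\big)^{1/2}\le4L^{-\gamma/4}$.

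By Hoeffding's inequality, each entry of $\sum_\ell c_\ell\Psi_\ell$ exceeds $L^{-\gamma/5}$ in absolute value with probability at most $2\exp(-L^{\gamma/10}/32)$. Take a union bound over the $L^{O(1)}$ grid points and an orthonormal basis of each $G_g$. Since $\dim G_g\le L^{3\delta}$, with probability at least $1-L^{-3}$ we have, for all far $g$,
$$\|P_{G_g}(\Phi-z_{\ell^*}\otimes\Psi_{\ell^*})\|_F=O(L^{3\delta/2-\gamma/5})\le0.1.$$

Because $g$ is not near $\ell^*$, Lemma 2(4) gives $\|P_{G_g}v_{\ell^*}\|\le\|v_{\ell^*}\|/2$. By the definition of $z_{\ell^*}$, we get $\|P_{G_g}z_{\ell^*}\|\le0.6$. Thus, for far $g$ and $Y\in G_g\otimes\mathbb H_{D\cup D'}$,
$$\langle\Phi,Y\rangle\le0.7\|Y\|_*. \tag{14}$$

*Stability.* Project each $T_\ell$ onto a space $G_g\otimes\mathbb H_{D\cup D'}$ supplied by Lemma 2(3). The total projection error is at most $6L\nu$, so this gives a feasible point of (3). Each $T_\ell$ has rank one. By Lemma 4, the cost of this point is at most $\sum_\ell\|T_\ell\|_F$ plus a negligible quantity, and in particular at most $3L$.

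Let $(Y_g)$ solve (3), allowing an additive error $\nu$ in the objective. By (11) and feasibility, its cost exceeds $\langle\Phi,\sum_gY_g\rangle$ by at most a negligible quantity. Inequalities (13) and (14) then show that
$$\sum_{g\text{ far}}\|Y_g\|_*+\sum_g\|P_{V'}^\perp Y_g\|_F\quad\text{is negligible}. \tag{15}$$

Put $\widehat T_\ell=\sum_{g\text{ near }\ell}Y_g$. By (12) and (15), each $P_{Z_\ell}^\perp\widehat T_\ell$ is negligible in norm, as is each $P_{Z_\ell}^\perp T_\ell$. By (15) and feasibility, so is $\sum_\ell(\widehat T_\ell-T_\ell)$. Since $\Gamma\succeq I/2$, every $\|\widehat T_\ell-T_\ell\|_F$ is negligible.

Take $K$ large enough that these errors are much smaller than $\sigma'$. Recall that $r\le\rho$. By (15), every heavy point is within $3\rho$ of some $\theta_\ell^B$. If $\|T_\ell\|_F\ge2\sigma'$, the grid point nearest to $\theta_\ell^B$ is heavy. The classes are more than $20\rho$ apart, so exactly one point is chosen for each class that has a heavy point. Its ball of radius $4\rho$ includes all grid points near that class and none near another. Both claims follow. ∎

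### Step 8. Completion of the proof

Let $t_0=\lfloor2/\delta\rfloor+1$, and use precision $\nu_t=L^{-K_t}$ in pass $t$. We choose $K_1>\dots>K_{t_0}$ with $K_{t_0}$ and the successive gaps sufficiently large. This is possible because neither $t_0$ nor the exponent in "negligible" depends on the $K_t$.

The estimator uses $O(J)$ tensors of the form (1), each with at most $L^2$ entries in $[0,1]$. Take $C_0$ large. By Hoeffding's inequality, with probability at least $1-L^{-2}$ all entries are estimated within $\tfrac12L^{-10}\nu_1$.

*An ideal process.* To justify the provisional assumptions, define a second process with the same lattice shifts and the same variables $\xi$. It starts with $\mathcal S_1=\{1,\dots,L_0\}$. In pass $t$, it runs Sections 3.2 and 3.3 on the exact tensors of the classes in $\mathcal S_t$, and then sets
$$\mathcal S_{t+1}=\Big\{\ell\in\mathcal S_t:\min_{A\in\mathcal A}\|M_Af_\ell^A\|<\xi\sigma\Big\}. \tag{16}$$
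This process does not involve the sample, the parameters of $C$, $D$ or $D'$, or those of unused probe items. Lemmas 3–7 therefore apply in every pass.

By Lemma 4,
$$|\mathcal S_{t+1}|\le|\mathcal A|L^{-\delta}|\mathcal S_t|\le L^{-\delta/2}|\mathcal S_t|.$$
Hence $\mathcal S_{t_0+1}$ is empty.

*Agreement with the estimator.* We claim that, at the start of pass $t$, the estimator has accepted exactly the classes outside $\mathcal S_t$, each once. We also claim that its residual tensors estimate those of $\mathcal S_t$ with entrywise error at most $L^{-10}\nu_t$. Both statements hold for $t=1$. Assume that they hold for $t$.

The shifts are uniform and the spacing is $\nu_t/L$. An actual snapshot therefore differs from its ideal counterpart with probability at most $L^2\cdot L^{-10}\cdot L=L^{-7}$. If all snapshots agree, the two processes have the same $M_A$ and $V'$. The required bound on $\widehat T$ also holds, so Lemma 7 applies to every program.

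By Lemma 7 and the separation of the $\theta_\ell^B$, reports are matched correctly. Each candidate has $\|T_\ell\|_F\ge\sigma'/2$ in every program. The denominators in Section 3.5 are then at least a constant multiple of $\sigma'$. For the slices, this uses $\|f(t)\|\le\sqrt2$. For the proportions, it uses $\|Mf_\ell^S\|\ge\|T_\ell\|_F$ when $\omega_\ell=1$. All parameters of every candidate are thus estimated with negligible error.

A class removed by (16) has $\|T_\ell\|_F\ge L^{-a}\sigma=2\sigma'$ in every program, so it is a candidate. The acceptance test differs from (16) only if $\xi\sigma$ falls within a negligible distance of one of at most $L$ numbers. This has probability at most $L^{-3}$ when $K_t$ is large.

Finally, subtracting the accepted classes adds an entrywise error at most $L^c\nu_t$, with $c$ independent of $K_t$. If $K_t-K_{t+1}\ge c+11$, the total error is at most $L^{-10}\nu_{t+1}$. This completes the induction.

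The estimator therefore returns all $L_0$ classes and no others. For large $K_{t_0}$, all errors are at most $L^{-a}$. The total failure probability is $O(L^{-2})\le1/L$.

There are boundedly many passes, rounds and probe items. The estimator solves $O(J)$ convex programs of size $L^{O(1)}$, and its remaining work is linear algebra of that size and the computation of empirical means. Increasing $C_0$ gives the running time. ∎

## Appendix 2: Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** Except with probability $2q/L$, the numbers $\theta_{2,\ell,1}$ are pairwise more than $2L^{-3}$ apart. Condition on this event and on all parameters other than $x=(\theta_{1,\ell,1})_{\ell\le L}$. The vector $x$ is uniform on $[0,1/q]^L$.

The response distribution depends on $x$ only through $\sum_\ell x_\ell f_\ell^{\{2,\dots,J\}}$, which has $q^{J-1}<L$ entries. There is therefore a vector $v$ with $\|v\|_\infty=1$ along which the distribution is constant.

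Represent the sample, and hence the estimator, as a function of the response distribution and an independent random seed. Fix the seed, and let $U$ be the set of $x$ for which the estimator succeeds. If $x$ and $x+tv$ both lie in $U$, they produce the same output. Item 2 forces the same relabeling in both cases, so $|t|\le2L^{-3}$.

The translates $U+3iL^{-3}v$, for $0\le i<L$, are thus disjoint. They lie in a cube of side $1/q+3L^{-2}$. Hence
$$\mathbb P(x\in U)\le\frac{(1+3qL^{-2})^L}{L}\le\frac2L.$$
Adding the two probabilities proves the theorem. ∎

**Proof of Corollary 1.** Let $\pi(\ell,r)$ be the joint probability of class $\ell$ and response pattern $r$, and let $\widehat\pi$ be its plug-in estimate. For each $r$, let $\ell^*$ maximize $\pi(\cdot,r)$ and let $\widehat\ell$ maximize $\widehat\pi(\cdot,r)$. Then
$$\pi(\ell^*,r)-\pi(\widehat\ell,r)\le\sum_\ell|\widehat\pi(\ell,r)-\pi(\ell,r)|.$$
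Summing over $r$ bounds the excess error by $\|\widehat\pi-\pi\|_1$. The $\ell_1$ distance between product distributions is at most the sum of the distances between their factors. Therefore
$$\|\widehat\pi-\pi\|_1\le\sum_\ell|\widehat p_\ell-p_\ell|+2qJ\max_{j,\ell}\|\widehat\theta_{j,\ell}-\theta_{j,\ell}\|\le(L+2qJ)L^{-a}.\qquad∎$$
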